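\documentclass[12pt,leqno]{amsart}
\usepackage{enumerate,amsmath,amsthm,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\rho}{\varrho}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[2]{\left\Vert #1\right\Vert_{#2}}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[MCMC under a singular value gap]{Optimal error bounds and burn-in for
Markov chain Monte Carlo under a singular value gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the mean square error of Markov chain Monte Carlo after a
deterministic burn-in, for integrands in $L_p$ with $p>2$. The only assumption
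on the transition operator $P$ is that $I-P$ has a singular value gap.
The chain may be nonreversible and periodic, and the state space is arbitrary.
Rudolf's error bounds, which need an absolute spectral gap, are thereby extended
to a gap that is never smaller and whose positivity is necessary.
Lower bounds show that the leading constant and the decay rate in the burn-in
are optimal for every $p\in(2,\infty)$. This determines the worst case cost of
the method, with exact constants for both sampling and burn-in.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a probability measure on a measurable space $D$. We wish to
approximate
\[
S(f)=\int_D f\,d\pi
\]
when independent samples are out of reach, but a Markov chain $X_1,X_2,\dots$
with invariant distribution $\pi$ can be simulated. Its transition operator is
$P$, and the law $\nu$ of $X_1$ has a density $h=d\nu/d\pi$. Markov chain Monte
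Carlo (MCMC) discards the first $n_0$ states, the burn-in, and averages over the
next $n$. The method and its error are
\[
S_{n,n_0}(f)=\frac1n\sum_{i=1}^n f(X_{n_0+i}),\qquad
e_\nu(S_{n,n_0},f)=\big(\E\abs{S_{n,n_0}(f)-S(f)}^2\big)^{1/2}.
\]

For finite, reversible and ergodic chains, the main theorem of Rudolf \cite{R10}
bounds this error in terms of the $\ell_2$-, $\ell_4$- or $\ell_\infty$-norm of
$f$. For functions of norm one the bounds have the shape
\begin{equation}\label{old}
e_\nu(S_{n,n_0},f)^2\le\frac{2}{n(1-\beta_1)}
+\frac{C_\nu\,\beta^{n_0}}{n^2(1-\beta)^2}.
\end{equation}
Here $\beta_1$ is the second largest eigenvalue,
$\beta=\norm{P-S}{L_2\to L_2}$, and $C_\nu$ depends on $\nu$ and $\pi$.
In \cite[Theorem~3.45]{R12} he allows general state spaces, nonreversible chains
and $f\in L_p$, $p>2$, with $\beta<1$ in both terms. Paulin \cite{Pa} works with
the pseudo-spectral gap. Under small set and drift conditions, bounds with the
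exact asymptotic variance are proven in \cite{LMN}.

The number $\beta$ describes the convergence of the law of $X_n$, but time
averages can converge much earlier. In equilibrium they are governed by the
\emph{singular value gap}, the largest $\gamma$ with
\begin{equation}\label{gap}
\norm{(I-P)g}{2}\ge\gamma\norm{g}{2}
\qquad\text{for all $g\in L_2$ with $S(g)=0$.}
\end{equation}
It is at least $1-\beta$, it equals $1-\beta_1$ for reversible chains, and it is
positive for every finite irreducible chain. It appears in \cite{Di}, and
Chatterjee \cite{Ch} proved
$e_\pi(S_{n,0},f)^2\le4\norm f2^2/(n\gamma)$ together with a converse.
Xu \cite{Xu} extends and refines these stationary bounds, and names the
systematic treatment of a burn-in as a direction for further work.
See \cite{Ho} for integrands without a second moment.
The deviation inequality of Huang and Li \cite{HL} allows $\nu\ne\pi$ for bounded
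$f$ (see also \cite{Zh}). It leads to a number of steps of order
$\gamma^{-1}\e^{-2}\log(2\norm h2)$ for accuracy $\e$, so the price of a bad
start is a factor, whereas in \eqref{old} it is a summand.
Eberle and L\"orler \cite[Corollary~9]{EL} note that iterated time averages
converge exponentially, which amounts to a random burn-in.
Does \eqref{old} itself persist with $\beta$ replaced by $1-\gamma$, although
the law of $X_{n_0}$ need not converge at all?

We show that it does, up to constants in the terms of order $n^{-2}$ and one
additional such term that cannot be avoided. Section~\ref{sec:prel} fixes the
notation. In Section~\ref{sec:err} we prove that short time averages of the
densities of the chain become \emph{bounded} at the rate $1-\gamma$, and we
deduce the main result, Theorem~\ref{main}. If \eqref{gap} holds with
$\gamma\le1/2$, then its case $p=4$ reads
\[
e_\nu(S_{n,n_0},f)^2\le
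\Big(\frac{2-\gamma}{n\gamma}+\frac{C}{n^2\gamma^2}\Big)\norm f2^2
+\frac{C\norm{h-1}{2}(1-\gamma)^{n_0}}{n^2\gamma^2}\norm f4^2
\]
with an absolute constant $C$. Section~\ref{sec:burn} contains matching lower
bounds. For $\norm f4\le1$ and $\norm{h-1}2\le M$, $M\ge2$, the smallest number
$n+n_0$ of steps that guarantees an error of at most $\e\le1/2$ for all such
chains is
\[
\frac{2-\gamma}{\gamma\e^2}+\frac{\log M}{\log\frac1{1-\gamma}}
+O\Big(\frac{\log\e^{-1}}{\gamma}\Big).
\]

\section{Preliminaries}\label{sec:prel}

We write $L_q=L_q(D,\pi)$, $L_q^0=\{g\in L_q:S(g)=0\}$,
$\scalar fg=S(fg)$ and $x_+=\max\{x,0\}$. Inequalities between functions hold
$\pi$-almost everywhere. The adjoint $Q$ of $P$ maps the density of $X_t$ to that
of $X_{t+1}$. Both $P$ and $Q$ preserve positivity, constants and integrals, and
both are contractions on every $L_q$.

Throughout, $p\in(2,\infty)$ and
\[
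r=\frac{p}{p-2},\qquad \alpha=\min\Big\{\frac4p,\;2-\frac4p\Big\}\in(0,1].
\]
Thus $r$ is conjugate to $p/2$, and $p=4$ gives $r=2$, $\alpha=1$.
The symbol $C_p$ denotes constants that depend only on $p$ and may change from
line to line.

\subsection{The singular value gap}
We assume \eqref{gap} with some $\gamma\in(0,1/2]$. Since $\gamma$ may be
decreased, this covers every chain with a positive gap. Put
\[
\rho=1-\gamma,\qquad\tau=1/\gamma,\qquad\ell=\lfloor\tau\rfloor,
\qquad\theta=\rho^\ell.
\]
From $2\le\ell\le\tau<\ell+1$ one gets
\begin{equation}\label{num}
\frac1{1-\rho^2}\le\frac{2\tau}3\le\ell,\qquad
\frac14\le\theta\le\frac12,\qquad\rho^{\ell-1}\ge\frac13.
\end{equation}

\begin{remark}
The assumption is necessary for any error bound that is uniform on the unit ball
of $L_2$ and tends to zero. Suppose that $e_\pi(S_{n,0},g)\le\norm g2/2$ for all
$g\in L_2^0$. Conditioning on $X_1$ gives
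$\Vert\frac1n\sum_{t<n}P^tg\Vert_2\le\norm g2/2$. Since
$\norm{g-P^tg}2\le t\norm{(I-P)g}2$, inequality \eqref{gap} follows with
$\gamma=1/n$. Compare \cite[Theorem~1.2]{Ch}.
\end{remark}

\subsection{Averaged densities}
Geometric time averages, which are used for nonreversible chains in \cite{He},
will be convenient. Let $\bar Q=\gamma\sum_{i\ge0}\rho^iQ^i$ and define $\bar P$
in the same way. Then
\begin{equation}\label{inv}
\bar Q^{-1}=\tau(I-Q)+Q,\qquad\bar P^{-1}=\tau(I-P)+P.
\end{equation}
For $h\ge0$ and $t\ge0$ set $h_t=Q^th$ and $\bar h_t=\bar Qh_t$, so that
\begin{equation}\label{rec}
\bar h_{t+1}=Q\bar h_t,\qquad\bar h_t=\gamma h_t+\rho\,\bar h_{t+1}.
\end{equation}
In particular $\bar h_{t+1}\le\bar h_t/\rho$, and \eqref{num} gives
\begin{equation}\label{slow}
\bar h_{t+i}\le3\bar h_t\qquad\text{for }0\le i<\ell.
\end{equation}

\subsection{Norm of the inverse of \texorpdfstring{$I-P$}{I-P}}
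We use the Riesz--Thorin theorem \cite{BS}: an operator with norms at most $M_1$
and $M_2$ on the complex spaces $L_{q_1}$ and $L_{q_2}$ has norm at most
$M_1^{1-\vartheta}M_2^{\vartheta}$ on $L_q$, where
$1/q=(1-\vartheta)/q_1+\vartheta/q_2$ and $0\le\vartheta\le1$.
For $q=2$ the next lemma is \cite[Lemma~2]{Xu}.

\begin{lemma}\label{poisson}
For $1<q<\infty$ the operators $I-P$ and $I-Q$ are invertible on $L_q^0$.
Their inverses have norm at most $C_q\tau$, and at most $\tau$ if $q=2$.
In particular $Q$ satisfies \eqref{gap} as well.
\end{lemma}

\begin{proof}
By \eqref{gap}, $I-P$ is injective on $L_2^0$ and has closed range. If
$g\in L_2^0$ is orthogonal to the range, then $Qg=g$. Hence
$\norm{Pg-g}2^2\le2\norm g2^2-2\scalar g{Qg}=0$ and $g=0$. So the inverse exists,
and both it and its adjoint have norm at most $\tau$.

For general $q$ let $R=\lambda(\lambda I+I-P)^{-1}$ with $\lambda>0$, which is a
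convex combination of powers of $P$. As $\scalar g{(I-P)g}\ge0$, we have
$\norm{(\lambda I+I-P)g}2\ge\gamma\norm g2$ on $L_2^0$. Therefore $R-S$ has norm
at most $\lambda\tau$ on $L_2$, and at most $2$ on $L_1$ and $L_\infty$, also for
complex functions. By interpolation its norm on $L_q$ is at most $1/2$ if
$\lambda=\gamma/C_q$ with $C_q$ large enough. Since $(I-P)R=\lambda(I-R)$, the
series $\lambda^{-1}\sum_{i\ge1}R^i$ inverts $I-P$ on $L_q^0$, and its norm is at
most $1/\lambda$. The same argument applies to $Q$.
\end{proof}

Given $f\in L_p$, we solve the Poisson equation, as in the martingale approach to
the central limit theorem \cite{GL}. Let
\[
g=f-S(f),\qquad u=(I-P)^{-1}g,\qquad\psi=g\,(u+Pu),\qquad d=g-\gamma u.
\]
The asymptotic variance of $f$ is
\[
\sigma^2=S(\psi)=\norm u2^2-\norm{Pu}2^2=2\scalar gu-\norm g2^2\ge0.
\]
Expanding $\norm d2^2$ and using $\norm u2\le\tau\norm g2$, we find
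\begin{equation}\label{slack}
\sigma^2+\tau\norm d2^2\le(2\tau-1)\norm g2^2.
\end{equation}

\section{Error bounds}\label{sec:err}

The proof has three steps. First we show that \eqref{gap} implies an inequality
in which only an upper bound for $(I-Q)W$ enters. Then we use it to bound
$\bar h_t$ by a constant plus an exponentially small remainder. Finally we
express the error through the functions $\bar h_t$.

\subsection{A one-sided form of the gap inequality}

\begin{lemma}\label{onesided}
Let $W,\Phi\in L_2$ be nonnegative with $W\le QW+\gamma\Phi$. Then
\[
\norm W2^2\le\norm\Phi2^2+\big(S(W)+S(\Phi)\big)^2.
\]
The same holds with $P$ in place of $Q$.
\end{lemma}

\begin{proof}
The operator $(\gamma I+I-Q)^{-1}$ preserves positivity, so
\[
\eta=(\gamma I+I-Q)^{-1}\big(\gamma\Phi-(I-Q)W\big)\ge0.
\]
By definition $(I-Q)(W+\eta)=\gamma(\Phi-\eta)$, and integration gives
$S(\eta)=S(\Phi)$. Apply \eqref{gap} for $Q$ to $W+\eta$ minus its mean:
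\[
\norm{W+\eta}2^2-\big(S(W)+S(\Phi)\big)^2\le\norm{\Phi-\eta}2^2.
\]
Now expand both norms. The terms $\norm\eta2^2$ cancel, and $\scalar W\eta$ and
$\scalar\Phi\eta$ are nonnegative.
\end{proof}

The factor one in front of $\norm\Phi2^2$ will produce the optimal rate.
A first application makes Lemma~\ref{poisson} explicit for $q=4$.

\begin{lemma}\label{four}
If $f\in L_4$, then $\norm u4\le2.4\,\tau\norm g4$.
\end{lemma}

\begin{proof}
We know that $u\in L_4$, and $P(u^2)\ge(Pu)^2=(u-g)^2\ge u^2-2\abs{ug}$.
Lemma~\ref{onesided} with $W=u^2$ and $\Phi=2\tau\abs{ug}$ gives
\[
\norm u4^4\le4\tau^2\norm u4^2\norm g4^2+9\tau^4\norm g2^4.
\]
Hence $\norm u4^2\le(2+\sqrt{13})\,\tau^2\norm g4^2$, and $2+\sqrt{13}<2.4^2$.
\end{proof}

\subsection{Domination of the averaged densities}
We apply Lemma~\ref{onesided} to a weighted square function in time.
Weights in time are used by Helffer and Sj\"ostrand \cite{HS} and by Wei
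\cite{We} to turn resolvent bounds into sharp decay rates. Their theorems need a
resolvent bound at all frequencies, while \eqref{gap} provides one only near
frequency zero. Positivity makes up for this when the norm in time is taken
before the norm in space, an idea familiar from the stability theorem of Weis
\cite{Ws}.

\begin{lemma}\label{block}
Let $h\in L_2$ be a probability density, $A=\norm h2$ and $s\ge0$. Put
\[
v_t=(\bar h_t-s)_+,\qquad a_j=\norm{v_{j\ell}}2,\qquad
V_j=\Big(\frac1\ell\sum_{t=j\ell+1}^{(j+1)\ell}v_t^2\Big)^{1/2}.
\]
Then $\norm{v_t}2$ is nonincreasing in $t$, and for all $J\ge0$
\begin{equation}\label{blockeq}
a_{J+1}\le3\theta^JA+S(V_J)+2\sum_{j=0}^{J-1}\theta^{J-1-j}S(V_j).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rec} we have $v_{t+1}\le Qv_t$, which gives the monotonicity, and
$v_0\le\gamma h+\rho\,Qv_0$. Let $T=J\ell$. For all integers $t\le T+\ell$ define
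\[
(w_t,\varphi_t)=
\begin{cases}
\rho^{T-t}\,(v_0,h),&t\le0,\\
\rho^{T-t}\,(v_t,v_t),&1\le t\le T,\\
(v_t,0),&T<t\le T+\ell.
\end{cases}
\]
In each of the three ranges the two inequalities above yield
\[
0\le w_t\le Qw_{t-1}+\gamma\varphi_t.
\]
The functions $W=(\sum_tw_t^2)^{1/2}$ and $\Phi=(\sum_t\varphi_t^2)^{1/2}$ belong
to $L_2$. For a finitely supported rational sequence $(x_t)$ with
$\sum_tx_t^2\le1$, positivity gives $\sum_tx_tQw_t\le QW$. Taking the supremum,
we get $(\sum_t(Qw_t)^2)^{1/2}\le QW$. The triangle inequality for sequences now
shows that $W\le QW+\gamma\Phi$, so Lemma~\ref{onesided} applies.

By \eqref{num} we have $\sum_{t\le0}\rho^{2(T-t)}\le\ell\theta^{2J}$. The terms
with $1\le t\le T$ are the same in $W$ and $\Phi$, so
$W^2-\Phi^2\ge\ell V_J^2-\ell\theta^{2J}h^2$. Consequently
\[
a_{J+1}\le\norm{V_J}2\le\theta^JA+\ell^{-1/2}\big(S(W)+S(\Phi)\big).
\]
With $\Sigma=\sum_{j=0}^{J-1}\theta^{J-1-j}V_j$, splitting the sums into blocks
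gives
\[
W\le\sqrt\ell\,\big(\theta^Jv_0+\Sigma+V_J\big),\qquad
\Phi\le\sqrt\ell\,\big(\theta^Jh+\Sigma\big).
\]
Since $S(v_0)\le S(h)=1\le A$, inequality \eqref{blockeq} follows.
\end{proof}

\begin{proposition}\label{dom}
Let $K=10^5$. For all nonnegative $h\in L_2$ and all $t\ge0$,
\begin{align}
\norm{\bar h_t}2&\le15\,S(h)+48\,\rho^t\norm h2,\label{dom1}\\
\norm{(\bar h_t-K\,S(h))_+}2&\le3000\,\rho^t\norm h2.\label{dom2}
\end{align}
\end{proposition}

\begin{proof}
We may assume $S(h)=1$ and use the notation of Lemma~\ref{block}. By \eqref{slow}
we have $V_j\le(3\bar h_{j\ell+1}-s)_+$. This and the Cauchy--Schwarz inequality
give
\begin{equation}\label{mass}
S(V_j)\le\min\{3,\;\delta_ja_j\},\qquad\text{where }
\delta_j=\pi(3\bar h_{j\ell+1}>s)^{1/2}.
\end{equation}
For $s=0$, inequalities \eqref{blockeq} and \eqref{num} give
$a_J\le15+12\,\theta^JA$ for all $J\ge0$. If $J=\lfloor t/\ell\rfloor$, then
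$\norm{v_t}2\le a_J$ and $\theta^J\le4\rho^t$. This proves \eqref{dom1}.

For general $s$ put $y_j=a_j/(\theta^jA)$. Then $y_0\le1$, and \eqref{blockeq}
implies
\[
y_J\le12+32\sum_{j=0}^{J-1}\frac{S(V_j)}{\theta^jA}.
\]
Let $m\ge1$ be the smallest integer with $\theta^mA<1$. By the first bound in
\eqref{mass}, the terms with $j<m$ add up to at most
$3\sum_{j<m}\theta^{m-1-j}\le6$. Using the second bound for the other terms, we
obtain $y_J\le204+32\sum_{m\le j<J}\delta_jy_j$. By induction,
\begin{equation}\label{gron}
a_J\le204\,\theta^JA\prod_{m\le j<J}(1+32\delta_j),\qquad J\ge0.
\end{equation}

We use \eqref{gron} at two levels. First let $s=s'=3\cdot64^2$, and write $a_j'$
for the corresponding $a_j$. Markov's inequality gives $\delta_j\le1/64$.
Hence $a_j'\le204\,(3/4)^{j-m}$ for $j\ge m$, and $\sum_{j\ge m}a_j'\le816$.

Now let $s=K$. As $K/3-s'>21000$, Chebyshev's inequality for
$(\bar h_{j\ell+1}-s')_+$ gives $\delta_j\le a_j'/21000$. Thus
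$32\sum_{j\ge m}\delta_j\le5/4$, and \eqref{gron} yields
$a_J\le204\exp(5/4)\,\theta^JA\le750\,\theta^JA$. Taking
$J=\lfloor t/\ell\rfloor$ as before proves \eqref{dom2}.
\end{proof}

Truncation, as in the proof of the Marcinkiewicz interpolation theorem, transfers
\eqref{dom2} to other exponents.

\begin{corollary}\label{domr}
For all nonnegative $h\in L_r$ and all $t\ge0$,
\[
\norm{(\bar h_t-K\,S(h))_+}r\le C_p\,\rho^{\alpha t}\norm hr.
\]
\end{corollary}

\begin{proof}
Write $\mathcal N(k)=(\bar QQ^tk-K\,S(k))_+$ for $k\ge0$, and let
$v=\mathcal N(h)$ and $\delta=3000\rho^t$. The case $r=2$ is \eqref{dom2}.

Let $r>2$, so that $\alpha=2/r$. For $s>0$ we have $h\le s+(h-s)_+$, and hence
$(v-s)_+\le\mathcal N((h-s)_+)$. By \eqref{dom2},
\[
\norm{(v-s)_+}2^2\le\delta^2\norm{(h-s)_+}2^2.
\]
The integral $\int_0^\infty s^{r-3}(x-s)_+^2\,ds$ is a fixed positive multiple of
$x^r$. Integration against $s^{r-3}$ therefore gives
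$\norm vr^r\le\delta^2\norm hr^r$.

Let $r<2$, so that $\alpha=2(r-1)/r$. For $s>0$ put
$h'=h\mathbf 1_{\{\delta^2h>s\}}$ and $h''=h-h'$. Then
$v\le\bar QQ^th'+\mathcal N(h'')$, and so
\[
\pi(v>2s)\le s^{-1}\norm{h'}1+s^{-2}\delta^2\norm{h''}2^2.
\]
Integration against $rs^{r-1}$ gives
\[
\norm{v/2}r^r\le\Big(\frac r{r-1}+\frac r{2-r}\Big)\delta^{2(r-1)}\norm hr^r.
\qedhere
\]
\end{proof}

\subsection{Starting outside equilibrium}
From now on $h=d\nu/d\pi\in L_r$, $M=\norm{h-1}r$ and $f\in L_p$. For a function
$G$ and a number $b\ge0$ we write $G\prec b$ if $\abs G\le C_p+v$ for some
$v\ge0$ with $\norm vr\le C_p\,b$. In that case H\"older's inequality gives
\begin{equation}\label{holder}
\scalar{\abs G}{\abs{F_1F_2}}\le
C_p\big(\norm{F_1}2\norm{F_2}2+b\norm{F_1}p\norm{F_2}p\big).
\end{equation}
Sums of densities over long time intervals are described by
\[
\zeta_t=\gamma(I-Q)^{-1}(h_t-1),
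\]
because $\zeta_{t+1}=Q\zeta_t$ and $h_t-1=\tau(\zeta_t-\zeta_{t+1})$.

\begin{lemma}\label{zeta}
For all $t\ge0$ we have $\bar h_t\prec\rho^{\alpha t}M$ and
$\zeta_t\prec\rho^{\alpha t}M$. If $r=2$, then also
$\norm{\zeta_t}2\le2\norm{\bar h_t}2$.
\end{lemma}

\begin{proof}
Since $h\le1+(h-1)_+$ and $S((h-1)_+)\le1$, the first claim follows from
Corollary~\ref{domr} applied to $(h-1)_+$. By \eqref{inv},
\begin{equation}\label{zetaid}
\zeta_t=\bar h_t-1+\bar Q\zeta_{t+1},\qquad
\bar Q\zeta_{t+1}=\gamma(I-Q)^{-1}Q(\bar h_t-1).
\end{equation}
Lemma~\ref{poisson} now gives the last claim, and in general
\[
\norm{\zeta_t}r\le C_p\norm{\bar h_t-1}r\le C_p\min\{M,\;1+\rho^{\alpha t}M\}.
\]
Let $m\ge0$ be the smallest integer with $\rho^{\alpha m}M<1$. For $t\le m$ we
have $t=0$ or $\rho^{\alpha t}M\ge1/2$, and in both cases
$\norm{\zeta_t}r\le C_p\rho^{\alpha t}M$. This settles $t\le m$ and shows that
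$S(\abs{\zeta_m})\le C_p$. For $t>m$ we have
$\abs{\bar Q\zeta_{t+1}}\le\bar QQ^{t+1-m}\abs{\zeta_m}$. Corollary~\ref{domr}
applied to $\abs{\zeta_m}$ gives $\bar Q\zeta_{t+1}\prec\rho^{\alpha t}M$, and
\eqref{zetaid} completes the proof.
\end{proof}

For $t\ge0$ let $Y_t=X_{n_0+1+t}$, which has density $h_{n_0+t}$. By H\"older's
inequality $F(Y_t)$ is square integrable for every $F\in L_p$. We write
$\Vert Z\Vert=(\E Z^2)^{1/2}$ for random variables and set
\[
Z_t=\sum_{i=0}^{t-1}g(Y_i),\qquad c_t=\E[Z_t\,u(Y_t)],\qquad
H^2=\norm g2^2+\rho^{\alpha n_0}M\norm gp^2.
\]
Thus $\Vert Z_n\Vert=n\,e_\nu(S_{n,n_0},f)$.

\begin{proposition}\label{connect}
For $n\ge1$ let
\[
\Delta=\tau\scalar{\zeta_{n_0}-\zeta_{n_0+n}}{\psi},\qquad
\Gamma=\scalar{\bar h_{n_0+n}}{(\tau g+Pu)^2}.
\]
Then $\abs\Delta+\Gamma\le C_p\tau^2H^2$, and
\begin{gather}
\Vert Z_n\Vert^2=n\sigma^2+\Delta-2c_n,\label{ident}\\
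\big|\,\Vert Z_n\Vert-\sigma\sqrt n\,\big|
\le\sqrt\Gamma+\sqrt{\abs\Delta+\Gamma}.\label{root}
\end{gather}
\end{proposition}

\begin{proof}
The bound for $\abs\Delta+\Gamma$ follows from \eqref{holder} and
Lemmas~\ref{poisson} and~\ref{zeta}. The Markov property and $Pu=u-g$ give
\begin{equation}\label{crec}
c_{t+1}=c_t-\E[Z_t\,g(Y_t)]+\E\,(gPu)(Y_t).
\end{equation}
Moreover
$\Vert Z_{t+1}\Vert^2=\Vert Z_t\Vert^2+2\E[Z_t\,g(Y_t)]+\E\,g(Y_t)^2$. Since
$g^2+2gPu=\psi$, we obtain
\[
\Vert Z_n\Vert^2+2c_n=\sum_{t=0}^{n-1}\scalar{h_{n_0+t}}\psi=n\sigma^2+\Delta,
\]
which is \eqref{ident}. Equivalently,
\[
\Vert Z_n+u(Y_n)\Vert^2=n\sigma^2+\Delta+\Vert u(Y_n)\Vert^2.
\]
By \eqref{inv} we have $u=\bar P(\tau g+Pu)$. Jensen's inequality gives
$u^2\le\bar P\big((\tau g+Pu)^2\big)$, and hence $\Vert u(Y_n)\Vert^2\le\Gamma$.
Now \eqref{root} follows from the triangle inequality and
$|\sqrt x-\sqrt y|\le\sqrt{\abs{x-y}}$.
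\end{proof}

Squaring \eqref{root} would leave a term of order $n^{-3/2}$ in the mean square
error. The next lemma shows that the slack in \eqref{slack} absorbs it.

\begin{lemma}\label{cross}
For $n\ge1$ we have $2\abs{c_n}\le n\tau\norm d2^2+C_p\tau^2H^2$.
\end{lemma}

\begin{proof}
Inserting $g=\gamma u+d$ into \eqref{crec} gives
\[
c_{t+1}=\rho\,c_t-\E[Z_t\,d(Y_t)]+\E\,(gPu)(Y_t),\qquad c_0=0.
\]
Let $G=\gamma\sum_{t=0}^{n-1}\rho^{n-1-t}h_{n_0+t}$. We solve the recursion and
apply the Cauchy--Schwarz inequality to the expectations and then to the sum:
\begin{equation}\label{cn}
\abs{c_n}\le\tau\max_{t<n}\Vert Z_t\Vert\scalar G{d^2}^{1/2}
+\tau\scalar G{\abs{gPu}}.
\end{equation}
By \eqref{rec} we have $\gamma h_t=\bar h_t-\rho\bar h_{t+1}$, so summation by
parts yields
\[
0\le G\le\rho^{n-1}\bar h_{n_0}
+(1-\rho^2)\sum_{t=1}^{n-1}\rho^{n-1-t}\,\bar h_{n_0+t}.
\]
The coefficients add up to at most $3$. Furthermore
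$\rho^{n-1-t}\rho^{\alpha t}\le\rho^{\alpha(n-1)}$ and
$(1+2\gamma n)\rho^{\alpha(n-1)}\le C_p\min\{1,\tau/n\}$. Lemma~\ref{zeta}
therefore shows that
\[
G\prec\rho^{\alpha n_0}M\min\{1,\tau/n\}.
\]
Lemma~\ref{poisson} gives $\norm d2\le2\norm g2$ and $\norm dp\le C_p\norm gp$.
Thus \eqref{holder} implies $\scalar G{\abs{gPu}}\le C_p\tau H^2$ and
\[
\scalar G{d^2}^{1/2}\le C_p\min\big\{\norm d2+H\sqrt{\tau/n},\;H\big\}.
\]
By Proposition~\ref{connect} and \eqref{slack} we have
$\Vert Z_t\Vert\le\sqrt{2n\tau}\,H+C_p\tau H$ for $t<n$. In \eqref{cn} we pair
the first summand with the first entry of the minimum, and the second summand
with the second entry. This gives
\[
2\abs{c_n}\le C_p\,\tau H\sqrt{n\tau}\norm d2+C_p\tau^2H^2,
\]
and the inequality $xy\le x^2+y^2$ finishes the proof.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{main}
Let $P$ have invariant distribution $\pi$ and satisfy \eqref{gap} with
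$\gamma\in(0,1/2]$. Let $2<p<\infty$, $r=p/(p-2)$ and
$\alpha=\min\{4/p,\,2-4/p\}$. Suppose that $h=d\nu/d\pi\in L_r$, and let
$f\in L_p$ have asymptotic variance $\sigma^2$. Then the following holds for all
$n\ge1$ and $n_0\ge0$, with $C_p$ depending only on $p$.
\begin{enumerate}[(i)]
\item The mean square error satisfies
\[
e_\nu(S_{n,n_0},f)^2\le
\Big(\frac{2-\gamma}{n\gamma}+\frac{C_p}{n^2\gamma^2}\Big)\norm f2^2
+\frac{C_p\norm{h-1}r(1-\gamma)^{\alpha n_0}}{n^2\gamma^2}\norm fp^2.
\]
\item The distance to the asymptotic error satisfies
\[
\abs{e_\nu(S_{n,n_0},f)-\frac\sigma{\sqrt n}}\le\frac{C_p}{n\gamma}
\Big(\norm f2^2+\norm{h-1}r(1-\gamma)^{\alpha n_0}\norm fp^2\Big)^{1/2}.
\]
\item If $p=4$, then
\[
\abs{e_\nu(S_{n,n_0},f)-\frac\sigma{\sqrt n}}\le\frac9{n\gamma}
\Big(15+48\norm h2(1-\gamma)^{n_0}\Big)^{1/2}\norm{f-S(f)}4.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{connect}, Lemma~\ref{cross} and \eqref{slack} give
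\[
\Vert Z_n\Vert^2\le n\big(\sigma^2+\tau\norm d2^2\big)+C_p\tau^2H^2
\le n(2\tau-1)\norm g2^2+C_p\tau^2H^2.
\]
Since $\norm g2\le\norm f2$ and $\norm gp\le2\norm fp$, this proves (i).
In the same way \eqref{root} proves (ii).

For (iii) let $B=15+48\rho^{n_0}\norm h2$. By \eqref{dom1} and Lemma~\ref{zeta}
we have $\norm{\bar h_t}2\le B$ and $\norm{\zeta_t}2\le2B$ for $t\ge n_0$.
By Lemma~\ref{four} we have $\norm\psi2\le4.8\,\tau\norm g4^2$ and
$\norm{\tau g+Pu}4\le3.4\,\tau\norm g4$. Hence
\[
\abs\Delta\le19.2\,B\tau^2\norm g4^2,\qquad\Gamma\le3.4^2B\tau^2\norm g4^2.
\]
Insert this into \eqref{root} and note that $3.4+\sqrt{19.2+3.4^2}<9$.
\end{proof}

On a finite state space with $\pi>0$ one has
\[
\norm{h-1}2^2\le\norm{h-1}\infty,\qquad
\norm f4^2\le\min\Big\{\norm f\infty^2,\;
\norm{1/\pi}\infty^{1/2}\norm f2^2\Big\}.
\]
So part (i) with $p=4$ extends all three bounds in the main theorem of \cite{R10}
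to every irreducible chain, with the same dependence on $\nu$ and $\pi$ in the
burn-in term. For a reversible chain with $\beta_1\ge1/2$ we can take
$1-\gamma=\beta_1$. Then negative eigenvalues disappear from the bound, and the
leading constant is the optimal one, $(1+\beta_1)/(1-\beta_1)$. For $p\le4$ the
exponent $\alpha$ is the one in \cite[Theorem~3.45]{R12}. For $p>4$ the density
need not be square integrable, as it has to be there.

Two differences from \eqref{old} should be kept in mind. First, our proof gives
large values of $C_p$, so part (iii) is the one to use numerically. For reversible
chains with $\beta=\beta_1$ the bounds of \cite{R10,R12} keep their better
constants. Second, the term $C_p\norm f2^2/(n\gamma)^2$ does not decay with
$n_0$. Section~\ref{sec:ex} shows that it cannot be removed.

\section{Burn-in}\label{sec:burn}

Theorem~\ref{main} suggests running the chain until its two terms of order
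$n^{-2}$ are of the same size. Together with \eqref{slack} this gives the
following rule.

\begin{corollary}\label{rule}
Let the assumptions of Theorem~\ref{main} hold.
\begin{enumerate}[(i)]
\item If $\norm{h-1}r\le M$ and $n_0\ge\log M/(\alpha\log\rho^{-1})$, then
\[
\sup_{\norm fp\le1}e_\nu(S_{n,n_0},f)^2
\le\frac{2-\gamma}{n\gamma}+\frac{C_p}{n^2\gamma^2}.
\]
\item If $p=4$ and $n_0\ge\log(48\norm h2)/\log\rho^{-1}$, then
\[
e_\nu(S_{n,n_0},f)\le\sqrt{\frac{2-\gamma}{n\gamma}}\,\norm{f-S(f)}2
+\frac{36}{n\gamma}\norm{f-S(f)}4.
\]
\end{enumerate}
\end{corollary}

\subsection{Optimality}
Fix $p\in(2,\infty)$, $\gamma\in(0,1/2]$ and $M\ge2$. Let $e(n,n_0)$ be the
supremum of $e_\nu(S_{n,n_0},f)$ over all state spaces, all chains satisfying
\eqref{gap}, all $\nu$ with $\norm{h-1}r\le M$ and all $f$ with $\norm fp\le1$.
The next bound matches Theorem~\ref{main}(i) up to a factor that depends only on
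$p$. It is based on the winning streak chain and its time reversal, see
\cite{LPW}.

\begin{proposition}\label{lower}
For $n\ge1/\gamma$ and $n_0\ge0$,
\[
e(n,n_0)^2\ge2^{-10}
\Big(\frac1{n\gamma}+\frac{M(1-\gamma)^{\alpha n_0}}{n^2\gamma^2}\Big).
\]
\end{proposition}

\begin{proof}
Consider first the stationary chain on $\{-1,1\}$ that changes its state with
probability $\gamma/2$, and $f(x)=x$. It shows that for all $n\ge1$
\begin{equation}\label{two}
e(n,n_0)^2\ge\frac1{n^2}\sum_{i,j=1}^n\rho^{\abs{i-j}}
\ge\frac{2-\gamma}{n\gamma}-\frac2{n^2\gamma^2}.
\end{equation}
If $n\ge\ell$, then by \eqref{num} each $i$ contributes at least $\ell$ terms of
size at least $1/3$. Hence
\begin{equation}\label{first}
e(n,n_0)^2\ge\frac{\ell}{3n}\ge\frac2{9n\gamma}.
\end{equation}
It remains to prove
\begin{equation}\label{second}
n^2e(n,n_0)^2\ge2^{-9}\tau^2M\rho^{\alpha n_0}.
\end{equation}

Let $\kappa=\rho^2$, $D=\{0,1,2,\dots\}\times\{-1,1\}$ and
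$\pi(k,\xi)=(1-\kappa)\kappa^k/2$. We call $k$ the level and $\xi$ the sign.
The chain $P_\uparrow$ moves from $(k,\xi)$ to $(k+1,\xi)$ with probability
$\kappa$. Otherwise it restarts at level $0$ with a new uniform sign. Its adjoint
$P_\downarrow$ moves from $(k,\xi)$ to $(k-1,\xi)$ if $k\ge1$, and from level $0$
it restarts with distribution $\pi$. For $g\in L_2^0$ we have
$\norm{P_\downarrow g}2^2=\kappa\norm g2^2$. So both operators have norm $\rho$
on $L_2^0$ and satisfy \eqref{gap}.

Let $L\ge0$ be the largest integer with $\kappa^{-2L/p}\le M/2$. Then
$\kappa^{-2L/p}\ge M/8$. For an integer $m\ge0$ to be chosen, put
\[
h(k,\xi)=\kappa^{-L}\mathbf 1_{\{k\ge L\}},\qquad
f(k,\xi)=\xi\,\kappa^{-m/p}\mathbf 1_{\{k\ge m\}}.
\]
Then $\norm{h-1}r\le2\norm hr=2\kappa^{-2L/p}\le M$, $\norm fp=1$ and $S(f)=0$.
Given the levels, the signs of the stretches between restarts are independent and
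uniform. Therefore $\E Z_n^2$ is at least the second moment of the part of $Z_n$
collected before the first restart.

If $p\le4$, take $P_\uparrow$ and $m=L+n_0$. With probability at least
$\kappa^{n_0+\ell}$ there is no restart up to $Y_{\ell-1}$. In that event
$Y_0,\dots,Y_{\ell-1}$ have level at least $m$. Thus
\[
\E Z_n^2\ge\kappa^{n_0+\ell}\ell^2\kappa^{-2m/p}
=\ell^2\theta^2\kappa^{-2L/p}\rho^{\alpha n_0},
\]
and \eqref{second} follows from \eqref{num}.

If $p>4$ and $L\ge n_0+\ell$, take $P_\downarrow$ and $m=L-n_0-\ell$. Now
$Y_0,\dots,Y_{\ell-1}$ surely precede the first restart and have level at least
$m$. Thus
\[
\E Z_n^2\ge\ell^2\kappa^{-2m/p}
=\ell^2\theta^\alpha\kappa^{-2L/p}\rho^{\alpha n_0},
\]
and \eqref{second} follows again. If $p>4$ and $L<n_0+\ell$, then
$M/2<\kappa^{-2(L+1)/p}\le\rho^{-\alpha(n_0+\ell)}$. So $M\rho^{\alpha n_0}\le8$,
and \eqref{second} is a consequence of \eqref{first}.
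\end{proof}

\begin{corollary}\label{cost}
For $0<\e\le1/2$ let $N(\e)=\min\{n+n_0:e(n,n_0)\le\e\}$. Then
\[
-\frac{C_p\log\e^{-1}}\gamma\le
N(\e)-\frac{2-\gamma}{\gamma\e^2}-\frac{\log M}{\alpha\log\rho^{-1}}
\le\frac{C_p}\gamma.
\]
\end{corollary}

\begin{proof}
Put $x=n\gamma$ and $n_*=\log M/(\alpha\log\rho^{-1})$. Let
$n_0=\lceil n_*\rceil$ and $x\ge(2-\gamma)\e^{-2}+C_p$, with the constant of
Corollary~\ref{rule}(i). Then $x\ge\e^{-2}$, so $\e^2x\ge2-\gamma+C_p/x$ and
$e(n,n_0)\le\e$. This is the upper bound.

Conversely, let $e(n,n_0)\le\e$. For $n\le\ell$ the first inequality in
\eqref{two} would give $\e^2\ge1/3$. So $n>\ell$ and $x\ge1$. By \eqref{first} we
have $2/x\le9\e^2$, and then \eqref{two} shows that
\[
x=(2-\gamma)\e^{-2}-9+z\qquad\text{with }z\ge0.
\]
Proposition~\ref{lower} gives $M\rho^{\alpha n_0}\le(32x)^2$. Since
$\log\rho^{-1}\ge\gamma$ and $x\le2\e^{-2}(1+z)$, we conclude that
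\[
\gamma(n+n_0-n_*)\ge\frac{2-\gamma}{\e^2}-9-\frac2\alpha\log\frac{64}{\e^2}
+\Big(z-\frac2\alpha\log(1+z)\Big).
\]
The last bracket is at least $-C_p$.
\end{proof}

\subsection{Examples}\label{sec:ex}
Let $\pi$ be uniform on the cycle $\mathbb Z_m$ with $m\ge14$ even, and start at
$0$. Let $\omega\ne1$ be an $m$-th root of unity closest to $1$. The following two
chains are discussed in \cite{Ch}.

The first chain stays put or moves from $x$ to $x+1$, each with probability $1/2$.
Its singular value gap $\gamma=\abs{1-\omega}/2$ is of order $1/m$, while
$1-\beta$ and the pseudo-spectral gap are of order $1/m^2$. For $\norm f4\le1$
the bound of \cite{R12} asks for a number of steps of order
$m^2(\e^{-2}+\log m)$. By Corollary~\ref{rule}, order $m(\e^{-2}+\log m)$ is
enough.

The second chain always moves from $x$ to $x+1$. Here $\beta=1$, but
Theorem~\ref{main} applies with $\gamma=\abs{1-\omega}$. Let $n=m/2$, so that
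$n\gamma\ge3$, and let $f$ be $1$ on $\{0,\dots,n-1\}$ and $-1$ elsewhere.
Whenever $n_0$ is a multiple of $m$,
\[
e_\nu(S_{n,n_0},f)^2=1,\qquad\text{whereas}\qquad
\frac{2}{n\gamma}\norm f2^2\le\frac23.
\]
Hence no bound consisting of the leading term and a remainder that vanishes as
$n_0\to\infty$ can hold under \eqref{gap} alone.

\end{document}
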